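# Conditional Independence Alone Enables Efficient RL with Factored Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-actions can be grouped by testing whether they are independent given the current and the next state. This test is justified by a latent model in which each group drives its own hidden sub-state and earns its own reward. We ask what passing the test is worth when no such model exists.

We first show that $K$ active groups can pass the test with only $K+1$ next states, where the latent model needs $2^K$, and we classify all such minimal examples. We then show that the independence alone makes learning efficient. With $S$ states, $A$ joint actions and at most $m$ choices per group, the minimax sample complexity is $\tilde\Theta(S\min\{A,Sm\}/\varepsilon^2)$. No additive reward, latent structure or lower bound on transition probabilities is needed. The gain depends on adaptivity: for binary groups, constant accuracy and $\log A\lesssim S\lesssim A$, learning from $R$ batches takes $\tilde\Theta(S^{2-1/R}A^{1/R})$ samples. A single offline dataset suffices when it covers transitions one group at a time.

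**Keywords:** Reinforcement Learning, Conditional Independence, Sample Complexity

## 1. Introduction

Reinforcement learning (RL) is expensive when an action is a combination of many decisions, such as the doses of several drugs. The number of joint actions is exponential in the number of decisions, and without further structure each joint action has to be tried.

Ehrlichman et al. (2026) propose to discover such structure from data. They separate sub-actions that are independent given the current and the next state, and then fit a Q-function that is additive over the resulting groups. Their analysis assumes that the state is an invertible function of latent sub-states, one per group, and that the reward is a sum over these sub-states. Their test checks neither assumption. It examines one consequence of the latent model, which they call an independence signature.

In this work, we take the signature as the only hypothesis. It is much weaker than the latent model. Two drugs that work only in combination can satisfy it, and an additive Q-function can then choose the wrong treatment even with unlimited data (Section 6). Nevertheless, the signature removes the exponential cost of exploration. It makes the probability of each next state a product over groups, so we can certify lower bounds on this probability at joint actions that were never played. Since probabilities sum to one, the mass that these bounds leave unexplained shows where to explore.

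Our contributions are: **(1)** We characterize the transition kernels that have the signature and classify those with the fewest next states; **(2)** We determine the minimax sample complexity under the signature alone, up to logarithmic factors and powers of the horizon; **(3)** We determine how samples trade off against batches of data collection, and give a coverage condition under which offline data suffice.

## 2. Related Work

Most guarantees for combinatorial action spaces restrict the state or the value function. Kearns and Koller (1999) assume an observed factorization of the state. Tang et al. (2022) give conditions under which the Q-function is additive. Tkachuk et al. (2023) assume that Q-functions are linear in known features, and Zhan et al. (2024) assume decoupled transitions and rewards of low interaction rank. The signature implies none of these conditions.

Closest to our model is that of Mahajan et al. (2021), who take transition probabilities to be low-rank tensors in the joint action. Their guarantee uses tensor completion, scales as $\sqrt A$, and depends on a coherence parameter. The signature is the rank-one case, for which we need no coherence and obtain a polylogarithmic dependence on $A$. Positive kernels with the signature are also multinomial logit models (Hwang and Oh, 2023; Li et al., 2024; Boudart et al., 2026). That model excludes zero probabilities. The bounds of the first two works also contain a term that grows with the inverse of the smallest transition probabilities, which can be exponentially small in $K$. Our bounds have no such term. Johnson et al. (2024) show that RL with linear features can require a growing number of batches. For our class we obtain matching upper and lower bounds at every number of batches.

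Channels whose output probabilities factor over the inputs are the *pseudotranscripts* of Prabhakaran and Prabhakaran (2016), who use them in communication complexity. Our minimal examples come from classical elliptic coordinates. Kalnins and Miller (1986) classify the separable coordinate systems on spheres by trees of elliptic systems. Bobenko et al. (2017) show that nondegenerate factorizable orthogonal coordinates on Euclidean space are confocal. Theorem 1 is a probabilistic counterpart of these results, for finite action sets and with zeros allowed.

Our algorithms borrow three general ideas: exploring by maximizing an error bound (Kaufmann et al., 2021), repeatedly sampling the inputs that are not yet certified (Clarkson, 1995; Kane et al., 2017), and pessimism under single-policy coverage (Rashidinejad et al., 2021). The new ingredient is the certified estimator of Lemma 1.

## 3. Preliminaries

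**Problem setup.** We consider an MDP with a set $\mathcal S$ of $S$ states, horizon $H$, a known initial distribution and an unknown kernel $p(y\mid s,a)$. An action consists of finitely valued sub-actions $a^{(1)},\dots,a^{(D)}$, partitioned into $K$ known groups. We write $a_k\in\mathcal A_k$ for the choice of group $k$, assume $|\mathcal A_k|\ge2$, and set
$$\mathcal A=\prod_k\mathcal A_k,\qquad A=|\mathcal A|,\qquad m=\max_k|\mathcal A_k|,\qquad d=\sum_k|\mathcal A_k|\le Km .$$
A *box* is a set $\prod_kB_k$ with $B_k\subseteq\mathcal A_k$. The value of a policy is $V(\pi)=\mathbb E^\pi[r(s_H)]$, where $r:\mathcal S\to[0,1]$ is known and arbitrary.

The learner either runs *episodes* or makes *queries*. A query $(s,a)$ returns a draw from $p(\cdot\mid s,a)$, so $H$ queries simulate an episode. In a *batch*, all queries are chosen before any answer is seen. The minimax sample complexity of a class is the smallest budget of transitions with which some learner returns an $\varepsilon$-optimal policy, with probability at least $2/3$, on every MDP in the class.

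The notation $\tilde O,\tilde\Theta$ hides powers of $H$ and of $\log(SA/\varepsilon\delta)$, where $\delta$ is the failure probability. Since $K\le\log_2A$, it also hides powers of $K$.

**The independence signature.** Call a behavior policy *independent* if, at each state, it draws the sub-actions independently and with full support.

**Definition 1** *[Signature] The kernel $p$ has the signature if, under every independent behavior policy and at every state,*
$$a_h^{(i)}\perp a_h^{(j)}\mid s_h,s_{h+1}\quad\text{whenever $i$ and $j$ lie in different groups.}$$

The *latent model* of Ehrlichman et al. (2026) posits a bijection $s\leftrightarrow(z_1,\dots,z_K)$ with $p(s'\mid s,a)=\prod_kp_k(z_k'\mid z_k,a_k)$ and a reward that is additive over $k$. It implies the signature. We do not assume it.

## 4. Theory

We study two questions: **(1)** Which dynamics have the signature? **(2)** How much data does policy learning need when the signature is all that we know? The algorithms are in Section 5 and the proofs are in the appendix.

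### 4.1. The signature does not imply a latent factorization

**Proposition 1** *The kernel $p$ has the signature if and only if there are functions $f_k^{s,y}:\mathcal A_k\to[0,1]$ with*
$$p(y\mid s,a)=\prod_{k=1}^Kf_k^{s,y}(a_k).\tag{1}$$
*If (1) fails, then under almost every independent behavior policy one of the independences in Definition 1 fails.*

Thus the pairwise test, run without error under a generic behavior policy, certifies exactly (1). The factors in (1) need not be probability distributions. For example, (1) holds if the next state records the first drug in a list that the patient failed to tolerate.

Fix a state $s$. Call a group *active* if $p(\cdot\mid s,a)$ depends on it, and call $y$ *reachable* if $p(y\mid s,a)>0$ for some $a$. In the latent model, $K$ active groups require at least $2^K$ reachable states. The following construction needs far fewer.

**Definition 2** *[Lagrange tree] Take numbers $e_0<\dots<e_q$, distinct groups $k_1,\dots,k_q$, and nonconstant functions $\tau_i:\mathcal A_{k_i}\to[e_{i-1},e_i]$. The associated Lagrange kernel on $\{0,\dots,q\}$ is*
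$$\ell(j\mid a)=\frac{\prod_{i=1}^q\big(e_j-\tau_i(a_{k_i})\big)}{\prod_{j'\ne j}(e_j-e_{j'})}.\tag{2}$$
*A Lagrange tree is a rooted tree in which each internal vertex, with $q+1\ge2$ children, selects a child by a Lagrange kernel on $q$ groups. Every group is used at exactly one vertex. The next state is the leaf reached from the root.*

**Theorem 1** *Suppose that $p$ has the signature and all $K$ groups are active at $s$. Then at least $K+1$ states are reachable from $s$, with equality if and only if $p(\cdot\mid s,\cdot)$ is a Lagrange tree. Conversely, every Lagrange tree defines a kernel that has the signature and in which all groups are active.*

For $q=1$, the kernel (2) is a coin controlled by one group. For $q\ge2$, several groups act at once on the same outcome, and yet observing that outcome leaves them independent.

### 4.2. The signature suffices for efficient learning

**Theorem 2** *Consider the MDPs that have the signature.*

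*(a) With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-optimal policy after*
$$O\!\left(\frac{S^2\,d\,K^3H^2}{\varepsilon^2}\log^2\frac{SdH}{\varepsilon\delta}\right)\text{ episodes.}$$

*(b) For $S\ge4$, $\varepsilon\le1/40$ and any group sizes, every learner needs $\Omega(S\min\{A,Sm\}/\varepsilon^2)$ queries.*

*In the range of (b), the minimax sample complexity is therefore $\tilde\Theta(S\min\{A,Sm\}/\varepsilon^2)$, with either episodes or queries.*

The signature reduces the effective number of actions from $A$ to $\min\{A,Sm\}$. For binary groups, the bound in (a) is polynomial in $K$, although $A=2^K$. The algorithm collects its data without using the reward, and the guarantee holds for all rewards simultaneously.

### 4.3. The role of adaptivity

Under the latent model, one batch of $\tilde O(Sm/\varepsilon^2)$ queries is enough. To see this, freeze all groups except $k$. The resulting MDP has at most $m$ actions, and its optimal Q-function equals that of the $k$-th latent component up to a term that does not depend on the action. Estimating these $K$ functions to accuracy $\varepsilon/(2HK)$ and acting greedily gives an $\varepsilon$-optimal policy. Under the signature alone, the number of batches matters.

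**Theorem 3** *Consider the MDPs that have the signature, with $Sm\le A$, and learners that use $R\ge1$ batches of queries.*

*(a) With probability at least $1-\delta$, Algorithm 2 returns an $\varepsilon$-optimal policy after $\tilde O\big(S\,A^{1/R}(Sm)^{1-1/R}/\varepsilon^2\big)$ queries.*

*(b) For binary groups, $S\ge16(K+2)$ and $\varepsilon\le1/2$, every learner needs $\Omega(S^{2-1/R}A^{1/R}/K)$ queries.*

*In the range of (b) and for fixed $\varepsilon$, the minimax sample complexity is therefore $\tilde\Theta(S^{2-1/R}A^{1/R})$.*

With one batch the rate is $SA$, as it is without any structure. A second batch reduces the dependence on $A$ to $\sqrt A$. When $S$ is polynomial in $K$, a polynomial sample size is attainable exactly when $R=\Omega(K/\log K)$.

### 4.4. Offline data

The one-batch lower bound uses next states that the data almost never reach. Our last result shows that offline learning is efficient when the relevant transitions are covered, even if the relevant joint actions are not.

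Let the data be $n$ independent transitions with law $\nu(s,a,y)=\nu(s)\prod_k\nu(a_k\mid s)\,p(y\mid s,a)$, where the behavior policy is unknown. For a deterministic Markov policy $\pi$, define
$$C^\pi=\max_{h,k,s,y}\frac{\mathbb P^\pi(s_h=s,\,s_{h+1}=y)}{\nu\big(s,\ a_k=\pi_h(s)_k,\ y\big)},\qquad\text{with }0/0=0 .$$

**Theorem 4** *If $p$ has the signature, then with probability at least $1-\delta$ the policy $\hat\pi$ of Section 5.3 satisfies, for every deterministic Markov policy $\pi$,*
$$V(\pi)-V(\hat\pi)=O\!\left(HKS\sqrt{C^\pi\log(Sdn/\delta)/n}\right).$$

The coefficient $C^\pi$ never exceeds the usual coefficient $\max_{h,s}\mathbb P^\pi(s_h=s)/\nu(s,\pi_h(s))$, and it can be exponentially smaller. Suppose that the behavior policy is uniform, that states are covered within a factor $\kappa$, and that changing the action changes no transition probability by more than a factor $\kappa$. Then $C^\pi\le\kappa^2m$, whereas the usual coefficient is at least $A$.

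## 5. Approach

All our algorithms build a *lower model*, that is, a function $\underline p$ with $0\le\underline p\le p$. Its *missing mass* is
$$u(s,a)=1-\sum_y\underline p(y\mid s,a).$$
Consider the process that moves according to $\underline p$ and stops, with reward zero, with probability $u(s,a)$. Let $\underline V(\pi)$ be its value and $\Delta(\pi)$ the probability that it stops. Both can be computed from $\underline p$. No trajectory has larger probability under $\underline p$ than under $p$, so
$$\underline V(\pi)\le V(\pi)\le\underline V(\pi)+\Delta(\pi),\qquad\Delta(\pi)\le\mathbb E^\pi\sum_{h=0}^{H-1}u(s_h,a_h).\tag{3}$$

### 5.1. Learning a lower model

We collect data in rounds $t=1,\dots,T$. Round $t$ uses a distribution $w_t$ on $\mathcal S\times\mathcal A$, which may depend on earlier rounds, and consists of $2d$ independent transitions:

- One *probe* for each $k$ and each $b\in\mathcal A_k$: draw $(s,a)\sim w_t$, replace $a_k$ by $b$, and play the result.
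- A further $d$ *plain* transitions: draw $(s,a)\sim w_t$ and play $a$.

The probes determine each factor in (1) up to scale, and the plain transitions determine the overall scale. Put
$$\iota=\log(8S^2d^2T/\delta),\qquad\beta=3\sqrt\iota,\qquad N^\pm=(\sqrt N\pm\beta)_+^2\ \text{ for a count }N .$$

Fix $(s,y)$. Let $N_k(b)$ count the $(k,b)$-probes that moved from $s$ to $y$. Define the box $B=\prod_kB_k$ by $B_k=\{b:\sqrt{N_k(b)}\ge5K\beta\}$. Let $\widehat W(a)$ be the number of plain transitions from $(s,a)$, divided by $d$. Let $X(B)$ be the number of plain transitions from $s$ to $y$ with action in $B$, divided by $d$. Our estimator is
$$\underline p(y\mid s,a)=\frac{\big(\sqrt{X(B)}-2\beta\big)_+^2}{\sum_{a'\in B}\widehat W(a')\prod_kN_k^+(a'_k)}\ \prod_kN_k^-(a_k),\qquad\text{with }0/0=0.\tag{4}$$

**Lemma 1** *Let $p$ have the signature, let $\underline p_t$ and $u_t$ be computed from the first $t$ rounds, and let $\Gamma=3232K^3\beta^2$. With probability at least $1-\delta$:*

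*(a) $\underline p_t\le p$ everywhere, for all $0\le t\le T$.*

*(b) $\sum_{t=1}^T\mathbb E_{w_t}[u_{t-1}^2]\le3\Gamma S^2\log(1+T)$.*

*(c) If all $w_t$ equal one distribution $w$ that is concentrated on a single state, then $\mathbb E_w[u_T^2]\le\Gamma S/T$.*

Part (a) holds at all $A$ joint actions, including those that were never played. An outcome that has not been observed gets $\underline p=0$, so it shows up as missing mass at every action that would produce it.

### 5.2. Exploring where mass is missing

**Algorithm 1: Learning from episodes**

Choose the smallest $T$ with $T\varepsilon^2\ge3\Gamma S^2H^2\log(1+T)$. For $t=1,\dots,T$:

1. Find a policy $\pi_t$ that maximizes $\Delta$ under $\underline p_{t-1}$.
2. If $\Delta(\pi_t)\le\varepsilon$, return a policy that maximizes $\underline V$.
3. Otherwise run one round. Take $w_t$ to be the law of $(s_h,a_h)$ under $\pi_t$, with $h$ uniform in $\{0,\dots,H-1\}$, and use a separate episode for each transition.

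**Algorithm 2: Learning from $R$ batches**

Let $\eta=\varepsilon/(2H)$ and $x=(A/(Sm))^{1/R}$. Use Lemma 1 with failure probability $\delta/(2SR)$ and the smallest $T$ with $T\ge\Gamma Sx/\eta^2$. Set $\mathcal U_s=\mathcal A$ for every $s$.

1. In each of the first $R-1$ batches, treat each state $s$ with $\mathcal U_s\neq\emptyset$ separately. Run $T$ rounds with $w$ uniform on $\{s\}\times\mathcal U_s$, and compute (4) from these rounds. Remove from $\mathcal U_s$ every $a$ with $u(s,a)\le\eta$, and store $\underline p(\cdot\mid s,a)$ for it.
2. In the last batch, query each remaining pair $(s,a)$ a total of $\lceil\eta^{-2}\log(4SAH/\delta)\rceil$ times for each step $h$.
3. Run backward induction and return the greedy policy. At step $h$, use the stored lower model for removed pairs and the samples of step $h$ for the others.

### 5.3. Learning from a fixed dataset

In the setting of Theorem 4, the groups are mutually independent given $(s,y)$. Bayes' rule then gives
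$$p(y\mid s,a)=\left(\frac{\nu(s)}{\nu(s,y)}\right)^{K-1}\prod_k\frac{\nu(s,a_k,y)}{\nu(s,a_k)}\tag{5}$$
whenever every $\nu(s,a_k,y)$ is positive. We define $\underline p$ by replacing each probability in (5) by its adjusted count, using $N^-$ in numerators and $N^+$ in denominators, with $T=n$ in the definition of $\beta$. The policy $\hat\pi$ maximizes $\underline V$.

## 6. Examples

We report no experiments. Instead, two exact examples show what the signature does not provide.

### 6.1. A synergy that passes the test

Take two binary drugs, nodes $(-1,0,1)$, $\tau_1=-a_1$ and $\tau_2=a_2$. The kernel (2) gives three next states the probabilities
$$\tfrac12(1-a_1)(1+a_2),\qquad a_1a_2,\qquad\tfrac12(1+a_1)(1-a_2).$$
The middle state occurs exactly when both drugs are given, yet the test places the drugs in different groups. With rewards $(0,1,\tfrac34)$ we get
$$Q(0,0)=\tfrac38,\quad Q(0,1)=0,\quad Q(1,0)=\tfrac34,\quad Q(1,1)=1 .$$
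Under uniform data, the additive least-squares fit has slopes $11/16$ and $-1/16$. It chooses $(1,0)$ and loses $1/4$.

### 6.2. Planning can be hard

Given a 3-CNF formula, let the action be a truth assignment, with one group per variable. Let the next state consist of a uniformly random clause and the values of its variables. This kernel has the form (1). If satisfied clauses have reward one, the optimal value is the largest satisfiable fraction of clauses. For every fixed $c>0$, it is NP-hard to distinguish fraction $1$ from fraction at most $7/8+c$ (Håstad, 2001). Our algorithms run in time polynomial in $A$, and unless P = NP no planner for this class runs in time polynomial in $S$ and $d$.

## 7. Conclusion

Independence of sub-actions given consecutive states is useful on its own. It gives neither a latent factorization nor an additive Q-function, but it reduces the effective number of actions to $\min\{A,Sm\}$, and the number of batches controls how much of that reduction is available.

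Our results assume finite states, a given grouping and an exact signature. A finite dataset cannot verify the signature at joint actions that it does not contain. We have not optimized the powers of $H$ and $K$, and the batch lower bound is matched only for binary groups and constant accuracy.

## Appendix A. Structure of the Signature

### A.1. The product form

**Proof** [Proposition 1] If (1) holds, the law of the action given $(s,y)$ is a product over groups, so $p$ has the signature.

Conversely, suppose that the independences hold for a set of independent policies of positive measure. Fix $(s,y)$ with $p(y\mid s,\cdot)\not\equiv0$; otherwise we can take all factors to be zero. Let $\xi_i$ be the law of sub-action $i$, and put
$$\Phi(\xi)=\sum_ap(y\mid s,a)\prod_i\xi_i(a^{(i)}).$$
This polynomial is positive on the product of the open simplices. Write $\partial_{ib}$ for the derivative in $\xi_i(b)$. By Bayes' rule, sub-actions $i$ and $j$ are independent given $(s,y)$ exactly when
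$$\Phi\,\partial_{ib}\partial_{jc}\Phi=\partial_{ib}\Phi\,\partial_{jc}\Phi\quad\text{for all }b,c .$$
These polynomial identities hold on a set of positive measure, and hence on the whole product of simplices. They say that the mixed derivatives of $\log\Phi$ across groups vanish, so $\log\Phi$ is a sum over groups.

Fix an interior point $\xi^0$, and let $\xi^{[k]}$ agree with $\xi$ on group $k$ and with $\xi^0$ elsewhere. Then $\Phi(\xi)\Phi(\xi^0)^{K-1}=\prod_k\Phi(\xi^{[k]})$. By continuity this also holds when $\xi$ is a point mass, which gives (1) with nonnegative factors. The product of their maxima is at most one, so we can rescale them into $[0,1]$. ■

### A.2. Minimal kernels

**Proof sketch.** The likelihood ratios of different groups are orthogonal. With only $K+1$ states they form a basis, and expanding their pairwise products in this basis forces the tree and the formula (2).

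**Proof** [Theorem 1] We drop $s$ from the notation.

*Step 1: Lagrange trees are valid.* The denominator of (2) has sign $(-1)^{q-j}$, and the numerator has the same sign or is zero. By Lagrange interpolation, $\sum_j\ell(j\mid a)$ is the leading coefficient of the polynomial $\prod_i(x-\tau_i(a_{k_i}))$, which is one. The probability of a path is a product over groups, so (1) holds.

The tree has $1+\sum q=K+1$ leaves. Every vertex is reachable, because each $\tau_i$ is nonconstant and can avoid any given $e_j$. Every group is active, because $\ell(\cdot\mid a)$ determines the polynomial above.

*Step 2: orthogonality.* Now let $p$ satisfy (1), with all groups active. Let $\mathcal Y$ be the reachable set and $\rho$ the law of $y$ under a uniform action. Dividing each factor by its average gives
$$p(y\mid a)=\rho(y)\prod_k\big(1+g_{k,a_k}(y)\big),\qquad1+g_{k,b}\ge0,\qquad\sum_bg_{k,b}=0 .$$
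Average the identity $\sum_yp(y\mid a)=1$ over the groups outside a set $I$. This gives $\mathbb E_\rho\prod_{k\in I}(1+g_{k,a_k})=1$. By induction on $|I|$,
$$\mathbb E_\rho\prod_{k\in I}g_{k,a_k}=0\quad\text{for all }I\ne\emptyset\text{ and all }a.\tag{6}$$
The spaces $G_k=\operatorname{span}\{g_{k,b}:b\in\mathcal A_k\}$ are nonzero, since the groups are active. By (6) they are orthogonal in $L^2(\rho)$ to each other and to the constants. Hence $|\mathcal Y|\ge K+1$.

*Step 3: pairs of groups.* Suppose $|\mathcal Y|=K+1$. Then $G_k=\mathbb Rg_k$, and $1,g_1,\dots,g_K$ is an orthogonal basis. For $i\neq j$, (6) shows that $g_ig_j$ is orthogonal to every basis vector other than $g_i$ and $g_j$. Therefore
$$g_ig_j=\alpha g_i+\alpha'g_j$$
for some $\alpha,\alpha'$. Let $Y_k$ be the support of $g_k$. Since $g_k$ has mean zero, it is nonconstant on $Y_k$. Up to symmetry there are three cases:

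1. If $\alpha=\alpha'=0$, then $Y_i$ and $Y_j$ are disjoint.
2. If $\alpha\ne0=\alpha'$, then $g_j=\alpha$ on $Y_i$, so $Y_i\subsetneq Y_j$.
3. If $\alpha\alpha'\ne0$, then $Y_i=Y_j$, and $\alpha/g_j+\alpha'/g_i=1$ on this set.

*Step 4: the tree.* By Step 3, the distinct sets $Y_k$ and the singletons of $\mathcal Y$ form a forest under inclusion. Take an internal vertex $Y$, and let $I=\{k:Y_k=Y\}$ and $q=|I|$. Choose $k_0\in I$ and put $e=1/g_{k_0}$ on $Y$. By case 3,
$$g_k=\frac{c_k}{e-t_k}\ \text{ on }Y,\qquad c_k\ne0,\qquad\text{for all }k\in I.$$
By case 2, $e$ is constant on each child of $Y$. The indicator of $Y$ and the functions $g_k$ with $k\in I$ are $q+1$ nonzero orthogonal functions of $e$. So $e$ takes at least $q+1$ values, and $Y$ has at least $q+1$ children. Counting leaves,
$$K+1=\#\text{roots}+\sum_Y\big(\#\text{children of }Y-1\big)\ge\#\text{roots}+K .$$
Thus there is one root, and each $Y$ has exactly $q+1$ children, on which $e$ takes distinct values $e_0<\dots<e_q$.

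*Step 5: the kernels.* Let $v_j>0$ be the $\rho$-probability of the $j$-th child given $Y$. The numbers $t_k$, $k\in I$, are distinct, since the $g_k$ are orthogonal. Because $\mathbb E_\rho g_k=0$, each $t_k$ is a root of the monic polynomial
$$P(x)=\sum_jv_j\prod_{j'\ne j}(x-e_{j'}),$$
which has degree $q$. So $P(x)=\prod_{k\in I}(x-t_k)$, and evaluating at $e_j$ gives
$$v_j=\frac{\prod_{k\in I}(e_j-t_k)}{\prod_{j'\ne j}(e_j-e_{j'})}.$$
The values $P(e_j)$ alternate in sign, so each interval $(e_{j-1},e_j)$ contains exactly one $t_k$.

Write $g_{k,b}=x_k(b)g_k$ and set $\tau_k(b)=t_k-c_kx_k(b)$. This function is nonconstant, because $x_k$ is nonzero and sums to zero. The factor $1+g_{k,b}$ equals $(e-\tau_k(b))/(e-t_k)$ on $Y$ and equals $1$ elsewhere. Its nonnegativity places $\tau_k(b)$ between the two nodes adjacent to $t_k$. Hence, on the $j$-th child, $v_j\prod_{k\in I}(1+g_{k,a_k})$ is the Lagrange kernel (2). Multiplying along the path to a leaf $y$ gives $p(y\mid a)$. ■

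## Appendix B. Upper Bounds

We use a standard concentration bound in the following form.

**Lemma 2** *Let $U$ be a running sum of at most $n$ adapted variables in $[0,1]$, and let $\bar U$ be the running sum of their conditional means. For $\iota\ge1$, with probability at least $1-2ne^{-\iota}$, we have $|\sqrt U-\sqrt{\bar U}|\le3\sqrt\iota$ at all times.*

**Proof** For $|\lambda|\le1$ we have $e^\lambda-1\le\lambda+\lambda^2$, so $\exp(\lambda(U-\bar U)-\lambda^2\bar U)$ is a supermartingale. By Ville's inequality, with the stated probability,
$$|U-\bar U|\le\bar U/\sqrt j+\iota\sqrt j\qquad\text{at all times and for all }j=1,\dots,n.$$
If $\bar U\le\iota$, then $j=1$ gives $U\le3\iota$. Otherwise $j=\lceil\bar U/\iota\rceil$ gives $|U-\bar U|\le(1+\sqrt2)\sqrt{\iota\bar U}$. The claim follows in both cases. ■

### B.1. The lower model

**Proof sketch.** The ratio $\underline p/p$ is a product of three terms in $[0,1]$, and we bound each of them. Identity (11) below prevents a loss of a factor $m$ when we sum over the choices of a group.

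**Proof** [Lemma 1] Fix $(s,y)$ and a number of completed rounds. Write $p(a)=\prod_kf_k(a_k)$ as in (1). For a distribution $w$, define the following numbers in $[0,1]$:
$$z_0(w)=\sum_aw(s,a)p(a),\qquad z_k(w)=\sum_aw(s,a)\prod_{j\ne k}f_j(a_j)\quad(1\le k\le K).$$
Summing over the completed rounds, put $W(a)=\sum_tw_t(s,a)$ and $Z_k=\sum_tz_k(w_t)$. Let $F_k(b)=f_k(b)Z_k$. For a box $B'$, let
$$M(B')=\sum_{a\in B'}W(a)p(a),\qquad\widehat M(B')=\sum_{a\in B'}\widehat W(a)p(a).$$
Thus $M(\mathcal A)=Z_0$. We write $M_k(b)$ and $\widehat M_k(b)$ for the values on the box $\{a:a_k=b\}$.

*Step 1: concentration.* The conditional means of the terms of $N_k(b)$ sum to $F_k(b)$. Those of $dX(B')$ and of $d\widehat M(B')$ sum to $dM(B')$. By Lemma 2, the following hold at all times, for all $s,y,k,b$ and all boxes $B'$:
$$\big|\sqrt{N_k(b)}-\sqrt{F_k(b)}\big|\le\beta,\qquad\widehat M_k(b)\le2M_k(b)+2\beta^2/d,\tag{7}$$
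$$\big|\sqrt{X(B')}-\sqrt{M(B')}\big|\le\beta,\qquad\big|\sqrt{\widehat M(B')}-\sqrt{M(B')}\big|\le\beta.\tag{8}$$
The bounds (7) fail with probability at most $2S^2d\cdot2dTe^{-\iota}=\delta/2$. For (8) we use $d\iota$ in place of $\iota$. There are at most $2^d$ boxes, so (8) fails with probability at most $4S^2dT(2e^{-\iota})^d\le\delta/d\le\delta/2$. From now on we assume (7) and (8). In particular, $N_k^-\le F_k\le N_k^+$.

*Step 2: validity.* If $\widehat M(B)=0$, then $\underline p=0$ by (8). If $p(a)=0$, then some $N_k^-(a_k)=0$, so again $\underline p(a)=0$.

Otherwise $B$ is nonempty. On $B_k$ we have $\sqrt{F_k}\ge4K\beta$, so all $Z_k$ are positive. Since $\prod_{k}F_k(a_k)=p(a)\prod_{k\ge1}Z_k$, formula (4) becomes $\underline p(a)=p(a)\,r_1r_2r_3$, where
$$r_1=\prod_k\frac{N_k^-(a_k)}{F_k(a_k)},\qquad r_2=\frac{(\sqrt{X(B)}-2\beta)_+^2}{\widehat M(B)},\qquad\frac1{r_3}=\sum_{a'\in B}\frac{\widehat W(a')p(a')}{\widehat M(B)}\prod_k\frac{N_k^+(a'_k)}{F_k(a'_k)}.\tag{9}$$
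By (7) and (8), each $r_i$ lies in $[0,1]$. This proves (a).

*Step 3: accuracy.* Write $x\vee x'$ for the maximum. We claim that
$$p(a)-\underline p(a)\le p(a)\left[\sum_{k=1}^K\frac{4\beta}{\sqrt{1\vee F_k(a_k)}}+\frac{40K^{3/2}\beta}{\sqrt{1\vee Z_0}}\right].\tag{10}$$
We may assume that $p(a)>0$ and that the bracket is less than one. Then every $F_k(a_k)>1$ and $\sqrt{Z_0}>40K^{3/2}\beta$.

Split the sum defining $Z_k$ according to the choice of group $k$. This shows that
$$M_k(b)=\lambda_{k,b}F_k(b)\quad\text{for some }\lambda_{k,b}\ge0\text{ with }\sum_b\lambda_{k,b}=1.\tag{11}$$
For $b\notin B_k$ we have $F_k(b)\le36K^2\beta^2$. By (11), $\sum_{b\notin B_k}M_k(b)\le36K^2\beta^2$, and so $M(B)\ge Z_0-36K^3\beta^2$. With (8), this gives
$$\sqrt{\widehat M(B)}\ge\sqrt{Z_0}-7K^{3/2}\beta\ge\tfrac12\sqrt{Z_0}.$$
In particular, (9) applies. From (7) and (8),
$$1-r_1\le\sum_k\frac{4\beta}{\sqrt{F_k(a_k)}},\qquad1-r_2\le\frac{8\beta}{\sqrt{\widehat M(B)}}\le\frac{16\beta}{\sqrt{Z_0}}.$$

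It remains to bound $r_3$. For $a'\in B$, the number $\sigma=\sum_k4\beta/\sqrt{F_k(a_k')}$ is at most one. Hence $\prod_kN_k^+(a'_k)/F_k(a'_k)\le e^\sigma\le1+2\sigma$. By Jensen's inequality,
$$1-r_3\le\frac1{r_3}-1\le8\beta\sum_k\left(\frac1{\widehat M(B)}\sum_{b\in B_k}\frac{\widehat M_k(b)}{F_k(b)}\right)^{1/2}.$$
By (7) and (11), the inner sum is at most $2+1/8\le9/4$. So $1-r_3\le24K\beta/\sqrt{Z_0}$. Since $1-r_1r_2r_3\le\sum_i(1-r_i)$, the claim (10) follows.

*Step 4: summation.* We have $u(s,a)=\sum_y(p-\underline p)(y\mid s,a)$. By Jensen's inequality over $y$, followed by Cauchy–Schwarz within the bracket of (10),
$$u(s,a)^2\le\sum_yp(y\mid s,a)\left[\sum_{k=1}^K\frac{32K\beta^2}{1\vee F^{s,y}_k(a_k)}+\frac{3200K^3\beta^2}{1\vee Z^{s,y}_0}\right].$$
As $f_k\le1$, we have $f_k(b)/(1\vee F_k(b))\le1/(1\vee Z_k)$. So for every distribution $w$,
$$\mathbb E_w[u^2]\le\sum_{s,y}\sum_{k=0}^Kc_k\frac{z_k^{s,y}(w)}{1\vee Z_k^{s,y}},\tag{12}$$
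where $c_0=3200K^3\beta^2$ and $c_k=32K\beta^2$ for $k\geq1$. These constants sum to at most $\Gamma$.

In case (c) we have $Z_k=Tz_k(w)$. Each fraction in (12) is then at most $1/T$, and only $S$ pairs $(s,y)$ contribute. This proves (c).

For (b), note that for $z\in[0,1]$ and $Z\ge0$,
$$\frac z{1\vee Z}\le\frac{3z}{1+Z+z}\le3\log\frac{1+Z+z}{1+Z}.$$
Apply (12) to $u_{t-1}$ and $w_t$, and sum over $t$. For each $(s,y,k)$ the logarithms telescope to at most $\log(1+T)$. ■

### B.2. Policy learning

**Proof** [Theorem 2(a)] Work on the event of Lemma 1; if the algorithm returns early, extend the rounds arbitrarily. If it returns, then $\Delta(\pi)\le\varepsilon$ for every $\pi$, and (3) shows that its output is $\varepsilon$-optimal.

Suppose that it never returns. By (3), in every round $\varepsilon<H\,\mathbb E_{w_t}[u_{t-1}]$. Squaring and summing gives
$$T\varepsilon^2<3\Gamma S^2H^2\log(1+T),$$
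which contradicts the choice of $T$. Finally, $T=O\big(S^2K^3H^2\varepsilon^{-2}\log^2(SdH/\varepsilon\delta)\big)$, and each round uses $2d$ episodes.

For the minimax statement in the case $A<Sm$, we use the known fact that $\tilde O(SA/\varepsilon^2)$ episodes suffice, with probability $2/3$, in any tabular MDP (Jin et al., 2018). ■

**Proof** [Theorem 3(a)] We may assume $R\le\lceil\log_2A\rceil$, since that many batches already give $x\le2$. All applications of Lemma 1 succeed with probability at least $1-\delta/2$.

By Lemma 1(c) and Markov's inequality, each of the first $R-1$ batches retains at most a fraction $\Gamma S/(T\eta^2)\le1/x$ of $\mathcal U_s$. At most $A/x^{R-1}=Smx$ actions per state remain for the last batch. The number of queries is therefore at most
$$2dTS(R-1)+S^2mxH\lceil\eta^{-2}\log(4SAH/\delta)\rceil=\tilde O(S^2mx/\varepsilon^2),$$
which is the stated bound.

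Backward induction produces functions $\widehat V_h$ with values in $[0,1]$. For a removed pair, the backup of $\widehat V_{h+1}$ has error at most $u(s,a)\le\eta$. For a remaining pair, the samples of step $h$ are independent of $\widehat V_{h+1}$ given the earlier batches. By Hoeffding's inequality, all these backups have error at most $\eta$ with probability at least $1-\delta/2$. By induction, $\widehat V_0$ is within $H\eta$ of both the optimal value and the value of the greedy policy. The loss is at most $2H\eta=\varepsilon$. ■

**Proof** [Theorem 4] There are at most $4S^2d$ counts. By Lemma 2, with probability at least $1-\delta$, every count $N$ with mean $\bar N$ satisfies $|\sqrt N-\sqrt{\bar N}|\le\beta$. If some $\nu(s,a_k,y)$ is zero, then $\underline p(y\mid s,a)=0$.

Otherwise (5) holds, and $\underline p/p$ is a product of ratios of the form $N^-/\bar N$ or $\bar N/N^+$. Each ratio lies in $[0,1]$ and is at least $1-4\beta/\sqrt{\bar N}$. We can assign at most four ratios to each $k$ so that their means are at least $n\nu(s,a_k,y)$. Hence $\underline p$ is a lower model, and
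$$(p-\underline p)(y\mid s,a)\le p(y\mid s,a)\sum_k\frac{16\beta}{\sqrt{n\,\nu(s,a_k,y)}}.$$
Let $\omega_h(s,y)=\mathbb P^\pi(s_h=s,s_{h+1}=y)$, and assume $C^\pi<\infty$. By the definition of $C^\pi$ and Cauchy–Schwarz,
$$\mathbb E^\pi u(s_h,a_h)\le16\beta K\sum_{s,y}\sqrt{C^\pi\omega_h(s,y)/n}\le16\beta KS\sqrt{C^\pi/n}.$$
Finally, $V(\hat\pi)\ge\underline V(\hat\pi)\ge\underline V(\pi)\ge V(\pi)-\Delta(\pi)$, and (3) completes the proof. ■

## Appendix C. Lower Bounds

In both constructions, the initial state is uniform over $S_0=\lfloor S/2\rfloor$ start states, and all other states are absorbing. The learner makes at most $n$ queries. Its *choice* at a start state is an action drawn from the policy that it returns.

**Proof** [Theorem 2(b)] Let group 1 have $m$ choices, and put $L=\min\{A/m,\lfloor S/4\rfloor\}$. By repeated splitting, partition $\prod_{k\ge2}\mathcal A_k$ into $L$ nonempty boxes. An action determines an *arm* $(j,a_1)$, where $j$ is the box containing $(a_2,\dots,a_K)$. There are $q=Lm\ge2$ arms.

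Each start state has one good arm, chosen uniformly and independently. The next state is $(j,o)$, where the bit $o$ is the reward. It equals one with probability $\frac12+10\varepsilon$ for the good arm and $\frac12$ for the others. Each transition probability is the indicator of a box times a function of $a_1$, so (1) holds.

We now use the change of measure of Auer et al. (2002). Fix a start state $s$, and stop the learner if it tries to make more than $n_0=20n/S_0$ queries at $s$. Compare with the MDP in which $s$ has no good arm. A query of the good arm contributes divergence $-\frac12\log(1-400\varepsilon^2)\le400\varepsilon^2$. Apply Pinsker's inequality and average over the good arm. The probability that the learner is not stopped and chooses the good arm is at most
$$1/q+\sqrt{200\varepsilon^2n_0/q}.$$
By Markov's inequality, the probability of being stopped, averaged over $s$, is at most $1/20$.

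An $\varepsilon$-optimal policy chooses the good arm with average probability at least $0.9$. A successful learner therefore satisfies
$$0.6\le0.05+0.5+\sqrt{200\varepsilon^2n_0/q}.$$
This gives $n=\Omega(S_0q/\varepsilon^2)=\Omega(S\min\{A,Sm\}/\varepsilon^2)$. ■

**Proof** [Theorem 3(b)] Let $L$ be the largest power of two with $L\le S/(2(K+2))$. Then $8\le L<A$. Split the action into an *address* $j$ of $\log_2L$ bits and a *key* of $J=K-\log_2L$ bits.

Each pair of a start state and an address is a *lock*, with an independent uniform secret in $\{0,1\}^J$. Each start state $s$ also has an independent uniform good address $j^*(s)$. If the key first differs from the secret at position $i$, the next state is $(j,i)$. If the key equals the secret, the lock *opens*, and the next state is $(j,\text{open},o)$ with $o=\mathbf 1\{j=j^*(s)\}$. States with $o=1$ have reward one, and all others have reward zero.

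This uses $L(J+2)\le S/2$ next states. Each transition probability is the indicator of a possibly empty box, so (1) holds. The optimal value is one, so a successful learner has expected value at least $1/3$.

*Step 1: few locks open.* The *progress* of a lock is the length of the longest prefix of its secret that a query has matched. Condition on the history before a batch, and consider an unopened lock with progress $g$. The bits of its secret beyond position $g+1$ have not affected any answer, so they are still uniform. A query to this lock therefore matches a prefix of length at least $g+J/R$ with probability at most $2^{1-J/R}$.

A lock that opens within $R$ batches must receive such a query in some batch. Let $O_s$ be the number of locks opened at $s$. Then
$$\sum_s\mathbb E[O_s]\le n\,2^{1-J/R}.$$

*Step 2: many locks must open.* Fix $s$. Run the learner, with the same randomness, on the MDP in which $s$ has no good address and everything else is unchanged. List the addresses at $s$ in the order in which they open, breaking ties within a batch by the order of the queries. Then append the address of the final choice at $s$. This list is independent of $j^*(s)$.

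The two runs agree until the lock $(s,j^*(s))$ opens. So if the true run has $O_s<L/8$ and chooses the address $j^*(s)$, then $j^*(s)$ is among the first $L/8$ entries of the list. This event has probability at most $1/8$. Averaging over $s$ and applying Markov's inequality gives
$$\frac13\le\frac18+\frac{8}{S_0L}\sum_s\mathbb E[O_s]\le\frac18+\frac{16\,n}{S_0L\,2^{J/R}}.$$
Since $2^J=A/L$ and $L>S/(4(K+2))$, we conclude that
$$n=\Omega\big(S_0L^{1-1/R}A^{1/R}\big)=\Omega\big(S^{2-1/R}A^{1/R}/K\big).\qquad■$$
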